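\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\CC}{{\mathcal C}}
\newcommand{\ip}[1]{\langle #1\rangle_{\D}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Accuracy and robustness of gradient regularized models]{Gradient regularized models trade accuracy for robustness at a sharp rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how much accuracy input gradient regularization must give up to produce a robust model. A $1$-Lipschitz function of $m\ge3$ variables is observed at $n$ random points with label noise. Suppose a model minimizes the squared loss plus a combination of $L^p$ norms of its gradient, and has Lipschitz constant at most $L\le n$. We prove that its worst-case squared error is at least
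\[
\max\big\{n^{-1/m}/L,\ n^{-4/(3m)},\ n^{-2/(m+2)}\big\}
\]
up to logarithms, however the regularizer is tuned, and that an explicit regularizer attains this bound. The lower bound covers Total Variation, Tikhonov and Lipschitz regularization and their sums. We also prove that no convex integral of the gradient gives both a bounded Lipschitz constant and a rate better than $n^{-1/m}$. Local averaging attains $n^{-2/(m+2)}$ with $L=1$, so the trade-off is caused by the method of training.
\end{abstract}

\maketitle

\section{Introduction}

This paper identifies the trade-off between accuracy and robustness for models trained with a penalty on the input gradient. Robustness is measured by the Lipschitz constant $L$ of the trained model. With $n$ noisy samples in dimension $m\ge3$, we show that the best worst-case performance of such models obeys
\[
(\text{excess risk})\times(\text{Lipschitz constant})\approx n^{-1/m},
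\]
up to logarithms, until the error reaches a floor, which we also determine. The true function is $1$-Lipschitz throughout. Even so, a gradient regularized model can improve polynomially on the rate $n^{-1/m}$ only by becoming polynomially steeper than the function it is learning. In dimension three it reaches the minimax rate $n^{-2/5}$, at the price of a Lipschitz constant of about $n^{1/15}$. From dimension five on, the floor lies above the minimax rate.

The question comes from Finlay, Calder, Abbasi and Oberman \cite{FCAO}. They interpreted one-step adversarial training as Total Variation regularization, added a Lipschitz penalty, and proved that Lipschitz regularized models converge as $n\to\infty$ when the weight of the penalty is fixed. The limit is in general biased. In their experiments accuracy fell as the regularization grew stronger, and they noted the disagreement in the literature over whether such a loss can be avoided. We answer this question for regression with the squared loss, for a family of regularizers that contains theirs.

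Tsipras et al.~\cite{Tsipras} and Bahmani \cite{Bahmani} established trade-offs for distributions on which no accurate predictor is robust. Yang et al.~\cite{Yang} observed that common image datasets are not of this kind. Raghunathan et al.~\cite{Raghunathan} and Javanmard et al.~\cite{Javanmard} studied finite-sample trade-offs in linear regression. Bubeck and Sellke \cite{BS} bounded from below the Lipschitz constant of models that fit the training labels below the noise level. Our bound applies to models that generalize. In nonparametric regression, estimators that are both accurate and robust exist; see Peng and Yang \cite{PengYang}, Shi et al.~\cite{Shi} and Wang \cite[\S2.3]{Wang}.

The closest results concern least squares under a fixed Lipschitz constraint. The upper bound $n^{-1/m}$ goes back to the entropy method of Birg\'e and Massart \cite{BM}. Peng \cite{Peng} recently showed that this estimator is suboptimal in the supremum norm for $m\ge3$. Wang \cite{Wang} proved that its worst-case risk has exact order $n^{-1/m}$, answering a question of Kur et al.~\cite{KGGS}. This is one regularizer at one end of our curve. At the other end, Green et al.~\cite{GBT} proved upper bounds for graph Laplacian smoothing, a linear method, with the same exponents as our floor. Gradient penalties with exponent $p>m$, which we use to attain the curve, are familiar from semi-supervised learning \cite{ElAlaoui,ST}. What is new here is the dependence on $L$, with matching bounds, and the fact that the lower bounds hold for whole classes of nonlinear regularizers.

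\section{Regression, variational problems, and gradient regularization}

\subsection{Accuracy and the Lipschitz constant}

Let $X=\R^m/\mathbb Z^m$ be the flat torus, with $m\ge3$ and coordinates $x^{(1)},\dots,x^{(m)}\in[-\frac12,\frac12]$. We write $\|\cdot\|_p$ for the $L^p(X)$ norm, so that $\Lip(u)=\|\nabla u\|_\infty$. A \emph{problem} is a pair $(f,\sigma)$, where $\Lip(f)\le1$ and $\sigma:X\to[0,1]$ is measurable. The data are
\[
y_i=f(x_i)+\sigma(x_i)\xi_i,\qquad i=1,\dots,n,
\]
where the $x_i$ are uniform on $X$, the $\xi_i$ are standard Gaussian, and all are independent. We write $\ip{a,b}=\frac1n\sum_i a_ib_i$ and $\|a\|_\D^2=\ip{a,a}$, identifying a function with its values at the inputs. The excess risk of a model $u$ is $\|u-f\|_2^2$. We also use
\[
\Err(u)=\|u-f\|_2^2+\|u-f\|_\D^2,
\]
which counts errors at both new inputs and training inputs. The second term matters only for models steep enough to form narrow spikes at the data.

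The benchmark is Stone's theorem \cite{Stone}: when $\sigma\equiv1$, the minimax excess risk over $1$-Lipschitz $f$ has order $n^{-2/(m+2)}$. Projecting an estimator in $L^2$ onto the $1$-Lipschitz functions cannot increase its excess risk. For unrestricted estimators, robustness therefore costs nothing.

\subsection{Gradient regularized models}

Fix an integer $K$ and consider
\begin{equation}\label{eq:J}
J[u]=\frac12\|u-y\|_\D^2+\sum_{k=1}^K\lambda_k\|\nabla u\|_{p_k}^{a_k},
\qquad \lambda_k\ge0,\quad p_k\in[1,\infty],\quad a_k\ge1 .
\end{equation}
The exponents $p_k=1,2,\infty$ give Total Variation, Tikhonov and Lipschitz regularization. The regularizer of \cite{FCAO} is $\varepsilon\|\nabla u\|_1+\lambda\Lip(u)$.

\begin{definition}
A Lipschitz function $u$ is a \emph{gradient regularized model} if, for some choice of $(\lambda_k,p_k,a_k)_{k\le K}$ and some $\Lambda\in(0,\infty]$, it minimizes $J$ among Lipschitz functions with $\Lip\le\Lambda$.
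\end{definition}

The parameters may depend on the data and even on $f$. The definition thus includes cross-validation, oracle tuning, and any rule for choosing among minimizers.

\section{Gradient regularization and the price of robustness}

\subsection{Convex regularizers}

We first record some facts that use only convexity. Let $R$ be a convex functional with values in $[0,\infty]$ and $R(0)=0$. Minimizing $\frac12\|v-y\|_\D^2+R(v)$ is the same as maximizing
\[
W_y(v)=\ip{y,v}-\tfrac12\|v\|_\D^2-R(v).
\]
We call $G(y)=\sup_vW_y(v)\ge0$ the \emph{gain}. Every $R$ to which we apply this is lower semicontinuous and includes a Lipschitz constraint, so the supremum is attained by the Arzel\`a--Ascoli theorem.

\begin{lemma}\label{lem:convex}
Let $u$ maximize $W_y$. Then for all $v$ and all $b\in\R^n$,
\begin{gather}
R(v)\ge R(u)+\ip{y-u,v-u},\label{eq:subgrad}\\
W_y(v)\le G(y)-\tfrac12\|v-u\|_\D^2,\label{eq:strong}\\
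\ip{b,u}\le G(y+b)-G(y)\le\ip{b,u}+\tfrac12\|b\|_\D^2.\label{eq:gain}
\end{gather}
In particular $\|u\|_\D^2\le2G(y)$. If $R$ depends only on the gradient, then $\ip{y-u,1}=0$.
\end{lemma}

\begin{proof}
Comparing $u$ with $u+t(v-u)$ as $t\downarrow0$ gives \eqref{eq:subgrad}, and \eqref{eq:strong} is a rearrangement of it. Since $W_{y+b}(v)=W_y(v)+\ip{b,v}$, the choice $v=u$ gives the left side of \eqref{eq:gain}, and \eqref{eq:strong} gives the right side. For the last claims take $v=0$ in \eqref{eq:strong} and $v=u\pm1$ in \eqref{eq:subgrad}.
\end{proof}

\subsection{Robustness limits accuracy}

We can now state the results. The letters $C,c$ denote positive constants that depend only on $m$ and $K$ and may change from line to line. All statements are for sufficiently large $n$, uniformly in $L$.

\begin{theorem}\label{thm:lower}
Let $1\le L\le n$. There is a problem for which, with probability at least $1-C/n$, every gradient regularized model $u$ with $\Lip(u)\le L$ satisfies
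\begin{equation}\label{eq:lower}
\Err(u)\ge\frac{c}{\log^2n}\max\Big\{\frac{n^{-1/m}}{L},\ n^{-4/(3m)}\Big\}.
\end{equation}
If $L\le n^{1/(3m)}/\log n$, the bound holds for $\|u-f\|_2^2$ alone. If the exponents are restricted to $p_k\ge p_*$ for a fixed $p_*\in(1,2]$, the problem can be taken to have $\sigma\equiv1$, with constants depending also on $p_*$.
\end{theorem}

The lower bound is attained with two terms in \eqref{eq:J}. Set $L_*=n^{1/15}\log n$ if $m=3$, and $L_*=n^{1/(3m)}$ if $m\ge4$.

\begin{theorem}\label{thm:upper}
Let $\log n\le L\le L_*$, and put $p=\log n$, $\tau=n^{-1/m}(\log n)/L$ and $L_0=e^{-2m-2}L$. Let $u$ minimize
\begin{equation}\label{eq:optimal}
\frac12\|u-y\|_\D^2+\tau\|\nabla u\|_2^2+\frac{n^{-1/m}L}{p\,L_0^p}\|\nabla u\|_p^p
\qquad\text{subject to }\Lip(u)\le L .
\end{equation}
Then for every problem,
\[
\E\Err(u)\le C\,\frac{n^{-1/m}\log n}{L}.
\]
\end{theorem}

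Let $\mathcal E_n(L)$ be the infimum of $\sup_{(f,\sigma)}\E\Err(u)$ over all estimators that return a gradient regularized model with $\Lip(u)\le L$. Theorem~\ref{thm:lower}, Stone's lower bound, and Theorem~\ref{thm:upper} with $\min\{L,L_*\}$ in place of $L$ give the whole curve.

\begin{corollary}\label{cor:curve}
Let $K\ge2$ and $0<\alpha\le1$. Then
\[
\lim_{n\to\infty}\frac{-\log\mathcal E_n(n^\alpha)}{\log n}
=\min\Big\{\frac1m+\alpha,\ \frac4{3m},\ \frac2{m+2}\Big\}.
\]
For $\alpha<1/(3m)$ the same holds with the excess risk in place of $\Err$.
\end{corollary}

One might hope to avoid the trade-off by using another norm of the gradient, spatial weights, or a different nonlinearity. The last theorem rules this out, with a weaker dependence on $L$.

\begin{theorem}\label{thm:general}
Let $L\ge1$ and $\sigma\equiv1$. Let $\Phi:X\times\R^m\to[0,\infty]$ be Borel, convex and lower semicontinuous in its second argument, with $\Phi(x,0)=0$. It may depend on $n$ and $L$. Let $u$ be any measurable selection of minimizers of
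\[
\frac12\|u-y\|_\D^2+\int_X\Phi(x,\nabla u)\,dx\qquad\text{subject to }\Lip(u)\le L.
\]
Then there is a $1$-Lipschitz $f$ for which $\E\|u-f\|_2^2\ge c\,n^{-1/m}L^{-3m}$.
\end{theorem}

With $L$ bounded, every such method needs at least of order $\epsilon^{-m}$ samples to reach excess risk $\epsilon$, whereas $\epsilon^{-(m+2)/2}$ samples suffice for an unrestricted $1$-Lipschitz estimator.

The proofs use some standard discrepancy estimates, which are proved in Appendix~\ref{app:disc}. From here on we write
\[
\delta=n^{-1/m},\qquad \ell=\log n.
\]
Let $H$ be the set of $1$-Lipschitz functions bounded by $\sqrt m$. It contains the constant $1$ and every $1$-Lipschitz function that takes a value in $[-\frac12,\frac12]$. Put
\[
Z=\sup_{w\in H}|\ip{\sigma\xi,w}|,\qquad Z'=\sup_{w\in H}\Big|\ip{1,w}-\int_X w\Big|.
\]

\begin{lemma}\label{lem:disc}
We have $\E[Z^2+Z'^2]\le C\delta^2$, and $Z\le C\delta$ with probability at least $1-n^{-3}$. With probability at least $1-n^{-3}$, every Lipschitz $w$ satisfies
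\begin{equation}\label{eq:norms}
\max\{\|w\|_2^2,\|w\|_\D^2\}\le C\min\{\|w\|_2^2,\|w\|_\D^2\}+C\Lip(w)^2\delta^2\ell^{2/m}.
\end{equation}
\end{lemma}

\begin{remark}[Neural networks]
Let $L\le n^{1/(3m)}/\ell$. Suppose an $L$-Lipschitz network $v$, of any depth and width, comes within $c'\delta/(L\ell^2)$ of the minimum of $J$ over $L$-Lipschitz functions, with $c'$ small. By \eqref{eq:strong} and \eqref{eq:norms}, $v$ is close enough to an exact minimizer that $\|v-f\|_2^2$ also obeys \eqref{eq:lower}. A network can do better only through some further regularization, such as limited size or early stopping.
\end{remark}

\begin{remark}[What is left open]
A factor $\log^3n$ separates Theorems~\ref{thm:lower} and~\ref{thm:upper}. To cover Total Variation, Theorem~\ref{thm:lower} uses a problem whose labels are clean on part of the domain. For Total Variation with constant noise we have only Theorem~\ref{thm:general}, whose power of $L$ is not claimed to be sharp. We do not know whether the Lipschitz penalty alone attains the curve in Corollary~\ref{cor:curve}.
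\end{remark}

\section{Robust models cannot resolve fine features}\label{sec:lower}

Here we prove Theorem~\ref{thm:lower}. A model that learns a wave of amplitude and wavelength about $h$ gains about $h^2$ from it. We show that, in distribution, adding this wave to the labels is almost the same as perturbing each input by about $h^2$. The perturbation is carried out by a diffeomorphism with distortion about $h^2/\delta$. Using it in both directions cancels the first-order effect on the regularizer, so the gain changes only by a fraction $(h^2/\delta)^2$. An $L$-Lipschitz model has gain at most about $L\delta$. The wave is therefore learned only if $h^2\lesssim(h^2/\delta)^2L\delta$, that is, $h^2\gtrsim\delta/L$.

Comparing optimal values at two regression functions is a technique of \cite{KRG,Wang}, and oscillating targets are used in \cite{Peng,Wang}. The flow below is in the spirit of Moser \cite{Moser}. Pairing opposite deformations is borrowed from proofs of Mermin--Wagner theorems, such as \cite{Richthammer}.

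\subsection{The hard problem}

Let $L'=\min\{L,\delta^{-1/3}\}$. Choose $h$ so that $1/(2\pi h)$ is an integer and
\[
h^2=\frac{\kappa\,\delta}{L'\ell^2},\qquad\text{and put}\qquad\beta=\frac{h^2\ell}{\delta}=\frac{\kappa}{L'\ell}.
\]
Here $\kappa\in[\kappa_0/2,\kappa_0]$, and $\kappa_0\le1$ is a small constant fixed at the end. Until then, $C$ and $c$ do not depend on $\kappa_0$. Since $\kappa\delta^{4/3}\ell^{-2}\le h^2\le\delta$ and $\delta^{4/3}\ge n^{-4/9}$, for large $n$ we have
\begin{equation}\label{eq:scales}
\ell h\le\beta,\qquad \ell^3/\sqrt n=o(h^2),\qquad \ell^2h^{1/2}=o(1).
\end{equation}

In the general case we take $\sigma(x)=(4|x^{(1)}|-1)_+$ and set $p_*=2$. In the restricted case, where all $p_k\ge p_*$, we take $\sigma\equiv1$. Let
\[
g(x)=\tfrac h4\sin(x^{(2)}/h),\qquad g_0(x)=\tfrac h4\sin(x^{(3)}/h),\qquad f=g_0+\sigma g.
\]
Then $\Lip(f)\le1$ and $|f|\le h/2$. For $\omega=(x_i,\xi_i)_{i\le n}$ and $s\in\{-1,0,1\}$ define labels
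\[
y^s_i(\omega)=g_0(x_i)+\sigma(x_i)\big(\xi_i+s\,g(x_i)\big).
\]
The observed labels are $y^1$.

\subsection{Trading a signal for a perturbation of the inputs}

\begin{lemma}\label{lem:flow}
There are maps $\omega\mapsto\omega_\pm$ that preserve the law of $\omega$ and have the following property with probability at least $1-1/n$. The inputs of $\omega_\pm$ are $T_\pm(x_i)$, where $T_\pm$ are volume preserving diffeomorphisms of $X$ depending on $\omega$. For some matrix field $B$,
\begin{gather}
|B|\le C\beta,\qquad |DT_\pm-(I\pm B)|\le C\beta^2\quad\text{on }X,\label{eq:distortion}\\
\max_i\big|y^{\mp1}_i(\omega_\pm)-y^0_i(\omega)\big|\le Ch^2\ell^2.\label{eq:labels}
\end{gather}
\end{lemma}

\begin{proof}
Let $\zeta$ be a smooth divergence-free vector field supported in the unit ball of $\R^m$, with $\zeta(0)=e_2$. For instance, take $\zeta=(-\partial_2\chi,\partial_1\chi,0,\dots,0)$, where $\chi$ is supported in the ball and equals $x^{(1)}$ near $0$. Let $A(x)=-\frac{h^2}4\cos(x^{(2)}/h)$, so that $\partial_2A=g$. Consider the system
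\[
\dot x_j=V_t(x_j),\qquad\dot\xi_j=g(x_j),\qquad
V_t(x)=\sum_{i=1}^n\xi_i(t)\,A(x_i(t))\,\zeta\Big(\frac{x-x_i(t)}\delta\Big).
\]
Solutions exist for all time because $g$ is bounded. In $V_t(x_j)$, the terms with $i\ne j$ are divergence free in $x_j$. The term with $i=j$ is $\xi_jA(x_j)e_2$, whose divergence is $\xi_jg(x_j)$. Hence the divergence of the system with respect to the law of $\omega$ is
\[
\sum_j\big(\operatorname{div}_{x_j}\dot x_j+\partial_{\xi_j}\dot\xi_j-\xi_j\dot\xi_j\big)=0.
\]
By Liouville's theorem the flow preserves that law. Let $\omega_\pm$ be the solution at time $\pm1$. Let $T_t$ be the flow of $V_t$ on $X$, which preserves volume, and let $T_\pm=T_{\pm1}$.

For a fixed ball of radius $3\delta$, the exponential of the sum of $1+|\xi_i|$ over the inputs in the ball has mean at most $(1+C/n)^n\le C$. A union bound over $Cn$ balls shows that, with probability at least $1-1/n$, this sum is at most $C\ell$ for every ball of radius $2\delta$. We work on this event.

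As long as $|t|\le1$ and no input has moved more than $\delta$, we have $|\xi_i(t)|\le1+|\xi_i|$ and
\[
|V_t|\le Ch^2\ell=C\beta\delta,\qquad|DV_t|\le C\beta,\qquad|D^2V_t|\le C\beta/\delta.
\]
Since $\beta\to0$, no input moves as far as $\delta$, and these bounds hold for all $|t|\le1$. Differentiating in turn the three factors in each term of $DV_t$, and using \eqref{eq:scales}, we find
\[
|\partial_tDV_t|\le C\ell\Big(\frac{h^3}{\delta}+h\beta+\frac{h^2\beta}{\delta}\Big)\le C\beta^2.
\]
Now $\frac d{dt}DT_t=(DV_t\circ T_t)DT_t$, so $|DT_t|\le C$ and $|\frac{d^2}{dt^2}DT_t|\le C\beta^2$. Taylor's formula gives \eqref{eq:distortion} with $B=DV_0$.

Finally, $|x_i(t)-x_i|\le Ch^2\ell$ implies $\xi_i(\pm1)\mp g(x_i(\pm1))=\xi_i+O(h^2\ell)$. Since $g_0$ and $\sigma$ are $4$-Lipschitz and $|\xi_i|\le C\ell$, this gives \eqref{eq:labels}.
\end{proof}

The next lemma is where the first-order terms cancel.

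\begin{lemma}\label{lem:glue}
Let $T_\pm$ be volume preserving diffeomorphisms satisfying \eqref{eq:distortion}. Let $v_\pm$ be Lipschitz, and let $v=\frac12(v_+\circ T_++v_-\circ T_-)$. Then
\[
\|\nabla v\|_p\le(1+C\epsilon_p)\Big(\frac{\|\nabla v_+\|_p^p+\|\nabla v_-\|_p^p}2\Big)^{1/p},
\qquad
\epsilon_p=\begin{cases}\beta^2,&2\le p\le\infty,\\ \min\{\beta,\beta^2/(p-1)\},&1\le p<2.\end{cases}
\]
For $p=\infty$ the mean is read as a maximum.
\end{lemma}

\begin{proof}
At almost every point, write $(\nabla v_\pm)\circ T_\pm=b\pm d$, and let $\mu_p$ be the $p$-th power mean of $|b+d|$ and $|b-d|$. By \eqref{eq:distortion},
\[
|\nabla v|\le|b|+C\beta|d|+C\beta^2\mu_1.
\]
Since $|b|,|d|\le\mu_1\le\mu_p$, this is at most $(1+C\beta)\mu_p$.

For $1<p\le2$ we use Bonami's two-point inequality \cite{Bonami}: for real $s,t$,
\[
s^2+(p-1)t^2\le\big(\tfrac12|s+t|^p+\tfrac12|s-t|^p\big)^{2/p}.
\]
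Choose $s\pm t=|b\pm d|$. Then $s\ge|b|$ and $s^2+t^2=|b|^2+|d|^2$, so $|b|^2+(p-1)|d|^2\le\mu_p^2$. By Cauchy--Schwarz,
\[
|b|+C\beta|d|\le\big(1+C^2\beta^2/(p-1)\big)^{1/2}\mu_p.
\]
For $p\ge2$ use this at exponent $2$, together with $\mu_2\le\mu_p$. In all cases $|\nabla v|\le(1+C\epsilon_p)\mu_p$. Taking $L^p$ norms proves the lemma, since $T_\pm$ preserve volume.
\end{proof}

\subsection{A normal form for the regularizer}

Let $\theta=(p_k,M_k,q_k,\nu_k)_{k=0}^K$, where $p_0=\infty$, $p_k\in[p_*,\infty]$, $M_k>0$, $q_k\in[1,2]$ and $\nu_k\ge0$. Define
\[
\CC_\theta=\{v:\|\nabla v\|_{p_k}\le M_k\text{ for all }k\},\qquad
P_\theta(v)=\sum_k\nu_k\|\nabla v\|_{q_k}^{q_k},
\]
and
\[
W^s(v)=\ip{y^s,v}-\tfrac12\|v\|_\D^2-P_\theta(v),\qquad G^s_\theta(\omega)=\max_{v\in\CC_\theta}W^s(v).
\]
Lemma~\ref{lem:convex} applies with $R=P_\theta$ on $\CC_\theta$ and $R=\infty$ elsewhere. By concavity, $W^s(tv)\ge tW^s(v)$ for $0\le t\le1$ and every Lipschitz $v$.

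Every nonconstant gradient regularized model $u$ maximizes $W^1$ over $\CC_\theta$ for some $\theta$ with $M_k=\|\nabla u\|_{p_k}$. To see this, replace each term of $J$ with exponent at least $p_*$ by the corresponding constraint, and add the constraint $\Lip(v)\le\Lip(u)$. These terms are no larger on $\CC_\theta$ than at $u$, so $u$ minimizes the rest of $J$ over $\CC_\theta$. Each remaining penalty has the form $\varphi_k(\|\nabla v\|_{q_k}^{q_k})$, with $\varphi_k$ nondecreasing and differentiable on $(0,\infty)$. Comparing $u$ with $u+t(v-u)$ as $t\downarrow0$ proves the claim with $\nu_k=\varphi_k'(\|\nabla u\|_{q_k}^{q_k})$. Unused entries of $\theta$ are filled with repeated constraints and zero weights. In the restricted case all $\nu_k$ vanish.

The following consequence of McDiarmid's inequality is proved in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:conc}
With probability at least $1-1/n$, for all $\theta$ with $1/n\le M_k\le n$ and $\nu_k\le1$,
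\[
\big|G^{\mp1}_\theta(\omega_\pm)-G^1_\theta(\omega)\big|\le C\ell^3/\sqrt n.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We work on the events of Lemmas~\ref{lem:disc}, \ref{lem:flow} and~\ref{lem:conc}. Since $\int\sigma gg_0=0$, Chebyshev's inequality shows that, with probability at least $1-C/n$, also
\begin{equation}\label{eq:events}
\|y^1\|_\D\le2,\qquad\tfrac12\|\sigma g\|_\D^2+\ip{\sigma g,g_0}\ge ch^2.
\end{equation}
With the same probability there is a function $\phi$ with
\begin{equation}\label{eq:phi}
|\phi|\le1,\qquad\Lip(\phi)\le C/\delta,\qquad\ip{\sigma\xi,\phi}\ge c.
\end{equation}
To construct it, partition $X$ into cubes $Q$ of side $1/\lceil1/\delta\rceil$. Let $0\le\phi_Q\le1$ be a $C/\delta$-Lipschitz bump supported in $Q$ and equal to $1$ on the concentric cube of half the side. Choose signs in $\phi=\sum\pm\phi_Q$ so that $\ip{\sigma\xi,\phi}=\sum_Q|\ip{\sigma\xi,\phi_Q}|$. A fixed fraction of the cubes have $\sigma\ge\frac12$. Each has probability at least $c$ of containing exactly one input, with $\phi_Q=1$ at that input. So the sum has mean at least $c$. Its variance is at most $C/n$ by the Efron--Stein inequality \cite{BLM}.

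Suppose that $u$ is a gradient regularized model with $\Lip(u)\le L$ and $\Err(u)\le\eta^2h^2$, where $\eta\le\frac12$ is a small constant. We derive a contradiction.

\emph{Step 1: first estimates.} Let $S=\{|x^{(1)}|\le\frac18\}$, and let $\tilde u$ be $u$ truncated at $\pm h$. Then $\|\tilde u-f\|_2\le\eta h$ and $\int_Sg_0f=h^2/128$, so $\int_Sg_0\tilde u\ge ch^2$. Integrating by parts in $x^{(3)}$ gives
\begin{equation}\label{eq:slope}
\int_{S\cap\{|u|<h\}}|\nabla u|\ge c.
\end{equation}
Hence $u$ has a normal form $\theta$ with $c\le M_k\le L$. Write $G=G^1_\theta(\omega)=W^1(u)$. We have $\|u\|_\D\le h$ and $|\int u|\le h$, so $u/L\in H$ and
\begin{equation}\label{eq:apriori}
G+P_\theta(u)\le\ip{y^1,u}\le\min\{2h,\ h^2+LZ\}\le CL'\delta.
\end{equation}
The last inequality uses the second entry if $L'=L$, and $h\le\delta^{2/3}=L'\delta$ otherwise.

\emph{Step 2: the weights satisfy $\sum_k\nu_k\le Ch^2$.} This step and the next are needed only in the general case. Let
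\[
\chi(x)=h\min\{1,(2-8|x^{(1)}|)_+\},\qquad v=\sign(u)\,(|u|-\chi)_+.
\]
Then $|\nabla v|\le|\nabla u|1_{\{|u|>\chi\}}+8h$ almost everywhere. Since $M_k\ge c$, we have $(1-Ch)v\in\CC_\theta$, and so $W^1(v)\le(1+Ch)G$. Since $\chi=h$ on $S$, \eqref{eq:slope} and Jensen's inequality give
\[
\|\nabla v\|_q^q\le(1+Ch)\|\nabla u\|_q^q-c\qquad(1\le q\le2).
\]
Also $v=u$ wherever $\sigma>0$. At the other inputs $y_i=f(x_i)$ and $|v-f|\le|u-f|+h$, so the training loss increases by at most $Ch^2$. Therefore
\[
(1+Ch)G\ge W^1(v)\ge G-Ch^2-ChP_\theta(u)+c\sum_k\nu_k.
\]
The claim follows because $G+P_\theta(u)\le2h$.

\emph{Step 3: every $v\in\CC_\theta$ has $\|\nabla v\|_2\le L'$.} Since all $p_k\ge2$, it suffices that some $M_k\le L'$. If not, then $L'=\delta^{-1/3}$, and $v=c_1\delta^{2/3}\phi$ lies in $\CC_\theta$ for a small constant $c_1$. By \eqref{eq:phi} and Step 2,
\[
G\ge W^1(v)\ge c\delta^{2/3}-h\delta^{2/3}-\delta^{4/3}-Ch^2\delta^{-2/3}.
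\]
Here $h\le\delta^{2/3}/\ell$, so the right side exceeds $2h$. This contradicts \eqref{eq:apriori}.

\emph{Step 4: an accurate model gains from the signal.} By \eqref{eq:gain} with $b=-\sigma g$, and then \eqref{eq:events},
\begin{equation}\label{eq:loses}
G^0_\theta(\omega)\le G-\ip{\sigma g,u}+\tfrac12\|\sigma g\|_\D^2\le G-ch^2+\eta h^2\le G-c_2h^2,
\end{equation}
where $c_2>0$ is a constant, provided $\eta$ is small.

\emph{Step 5: almost the same gain is available without the signal.} Let $v_\pm$ attain $G^{\mp1}_\theta(\omega_\pm)$, and put $w_\pm=v_\pm\circ T_\pm$. The values of $w_\pm$ at the original inputs are those of $v_\pm$ at the inputs of $\omega_\pm$. By Lemma~\ref{lem:conc} and \eqref{eq:scales}, both gains equal $G+o(h^2)$. Lemma~\ref{lem:convex} then gives $\|w_\pm\|_\D^2\le Ch$. By \eqref{eq:labels}, changing the labels to $y^0$ costs at most $Ch^{5/2}\ell^2=o(h^2)$, so
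\[
\ip{y^0,w_\pm}-\tfrac12\|w_\pm\|_\D^2-P_\theta(v_\pm)\ge G-o(h^2).
\]
Let $v=\frac12(w_++w_-)$. By Lemma~\ref{lem:glue} and Step 3,
\[
P_\theta(v)\le\tfrac12\big(P_\theta(v_+)+P_\theta(v_-)\big)+C\sum_k\nu_k\,\epsilon_{q_k}(L')^{q_k}.
\]
If $q\le1+1/\ell$, then $\epsilon_q(L')^q\le e\beta L'\le e/\ell$. Otherwise $\epsilon_q(L')^q\le\ell(\beta L')^2\le1/\ell$. So the last sum is $o(h^2)$ by Step 2. In the restricted case it is zero. The data term is concave, and we conclude that $W^0(v)\ge G-o(h^2)$.

Lemma~\ref{lem:glue} also shows that $(1-C\beta^2)v\in\CC_\theta$. Using \eqref{eq:apriori} and $\beta^2L'\delta=\kappa h^2$, we obtain
\[
G^0_\theta(\omega)\ge(1-C\beta^2)W^0(v)\ge G-C\kappa h^2-o(h^2).
\]
For small $\kappa_0$ this contradicts \eqref{eq:loses}. Hence $\Err(u)>\eta^2h^2$, which is \eqref{eq:lower}.

Finally, if $L\le\delta^{-1/3}/\ell$, then $L^2\delta^2\ell^{2/m}\le(\delta/L)\ell^{2/m-3}=o(h^2)$. So \eqref{eq:norms} gives the bound for $\|u-f\|_2^2$.
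\end{proof}

\section{The trade-off is attained}\label{sec:upper}

Here we prove Theorem~\ref{thm:upper}. Let $R$ be the regularizer in \eqref{eq:optimal}, set to $\infty$ when $\Lip>L$. Let $u[y]$ be the minimizer, which is unique by strict convexity. The Tikhonov term controls the variance. The $L^p$ term keeps the gradient away from the constraint, except at very small scales, and this controls the bias. The assumption $L\le L_*$ gives
\begin{equation}\label{eq:range}
L^2\delta^2\ell\le\tau,\qquad\frac1{n\tau}=\frac{L\delta^{m-1}}{\ell},\qquad\text{and}\quad\tau\ge n^{-2/5}\ \text{ if }m=3.
\end{equation}
The first lemma uses Stampacchia's truncation method \cite{Stampacchia}.

\begin{lemma}\label{lem:response}
If $y\le y'$, then $u[y]\le u[y']$ on $X$. If $y$ and $y'$ differ in one entry, by an amount of absolute value $s$, then $w=u[y']-u[y]$ satisfies
\begin{equation}\label{eq:response}
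\Big\|w-\int_X w\Big\|_2^2\le\tau\|w\|_1+C(1+s)^4\,\frac\tau n.
\end{equation}
\end{lemma}

\begin{proof}
For any $y,y'$, let $w=u[y']-u[y]$. For an interval $I$, let $z(x)=\int_0^{w(x)}1_I(r)\,dr$. Consider the competitors $u[y]+z/2$ and $u[y']-z/2$. On $\{w\in I\}$ both have gradient $\frac12(\nabla u[y]+\nabla u[y'])$, and elsewhere the gradients are unchanged. So both are $L$-Lipschitz, and the sum of the two regularizers drops by at least $\frac\tau2\|\nabla z\|_2^2$. The sum of the two losses changes by $\frac12\ip{z,\frac12z-w+y'-y}$. Since $zw\ge z^2$, minimality gives
\begin{equation}\label{eq:trunc}
\tau\|\nabla z\|_2^2+\tfrac12\|z\|_\D^2\le\ip{z,y'-y}.
\end{equation}
If $y\le y'$, the choice $I=(-\infty,0)$ forces $z=0$. This is the first claim.

For the second, \eqref{eq:trunc} gives $\int_{\{w\in I\}}|\nabla w|^2\le st/(n\tau)$ for every interval $I$ of length $t$. Let $\tilde w$ be $w$ minus a median of $w$ on $X$. Apply the Sobolev inequality to $\min\{\tilde w_+,t\}$ and $\min\{\tilde w_-,t\}$, each of which vanishes on at least half of $X$. With $\gamma=m/(m-2)$, this yields
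\begin{equation}\label{eq:weak}
|\{|\tilde w|\ge t\}|\le C\Big(\frac s{n\tau t}\Big)^\gamma\qquad(t>0).
\end{equation}
Let $T=\|\tilde w\|_\infty\le CL$. Since $\tilde w$ is $2L$-Lipschitz, the set $\{|\tilde w|\ge T/2\}$ has measure at least $c(T/L)^m$. By \eqref{eq:weak}, $T^{m-1}\le CsL^{m-2}/(n\tau)$, and so $T\le C(1+s)L\delta$.

We have $r^2\le\tau|r|+(r^2-\tau^2)_+$ for all real $r$, and $\|\tilde w\|_1\le\|w\|_1$. Hence
\[
\Big\|w-\int_X w\Big\|_2^2\le\|\tilde w\|_2^2\le\tau\|w\|_1+C\Big(\frac s{n\tau}\Big)^\gamma\int_\tau^{\max\{\tau,T\}}t^{1-\gamma}\,dt.
\]
Up to a factor $C(1+s)^4$, the last term is at most $n^{-3}\tau^{-4}$ if $m=3$, at most $(n\tau)^{-2}\ell$ if $m=4$, and at most $(n\tau)^{-\gamma}(L\delta)^{2-\gamma}$ if $m\ge5$. By \eqref{eq:range}, the first of these is at most $\tau/n$, and the other two are at most $L^2\delta^2/n\le\tau/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
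Let $u=u[f+\sigma\xi]$, let $u_0=u[\sigma\xi]$ be the fit to the noise alone, and put $b=f+u_0-u$. Then $u-f=u_0-b$. We bound the two terms separately.

\emph{Variance.} Condition on the inputs. The map $y\mapsto u[y](x)$ is monotone and commutes with adding constants. It is therefore Lipschitz, and almost everywhere its partial derivatives are nonnegative and sum to $1$. Let $w_i$ be the change in $u_0$ when $\xi_i$ is replaced by an independent copy $\xi_i'$. The one-dimensional Gaussian $L^1$ Poincar\'e inequality $\E|F(\xi_i)-F(\xi_i')|\le C\,\E|F'(\xi_i)|$ gives $\sum_i\E|w_i(x)|\le C$ for every $x$.

Since $u[-y]=-u[y]$, the function $u_0$ has conditional mean zero. The Efron--Stein inequality and \eqref{eq:response} now give
\[
\E\Big\|u_0-\int_X u_0\Big\|_2^2\le\sum_i\E\Big\|w_i-\int_X w_i\Big\|_2^2\le C\tau.
\]
Also $\ip{u_0,1}=\ip{\sigma\xi,1}$, so $|\int u_0|\le Z+LZ'$. By Lemma~\ref{lem:disc} and \eqref{eq:range}, $\E\|u_0\|_2^2\le C\tau$.

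\emph{Bias.} By monotonicity, $\min f\le u-u_0\le\max f$, so $|b|\le C$. Let $r=\sigma\xi-u_0$ be the residual of $u_0$. The residual of $u$ is $r+b$. Define
\[
\Delta(v)=R(v)-R(u_0)-\ip{r,v-u_0}.
\]
By \eqref{eq:subgrad} for $u_0$, we have $\Delta\ge0$. By \eqref{eq:subgrad} for $u$,
\begin{equation}\label{eq:bregman}
\Delta(v)\ge\Delta(v)-\Delta(u)\ge\ip{b,v-u}.
\end{equation}
Take $v=tu_0$ in $\Delta\ge0$ and let $t\uparrow1$. Writing $\bar u_0=\ip{u_0,1}$ and using $\ip{r,1}=0$, we get
\[
\delta L\,\|\nabla u_0\|_p^p/L_0^p\le\ip{r,u_0}=\ip{\sigma\xi,u_0-\bar u_0}-\|u_0-\bar u_0\|_\D^2\le LZ.
\]

Now work on the event $Z\le C\delta$, so that $\|\nabla u_0\|_p^p\le CL_0^p$. Let $\tilde u$ be the convolution of $u_0$ with the uniform density on a cube of side $n^{-2}$. Then $\|\tilde u-u_0\|_\infty\le1/n$, and no gradient norm of $\tilde u$ exceeds that of $u_0$. By H\"older's inequality,
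\[
\Lip(\tilde u)\le n^{2m/p}\|\nabla u_0\|_p\le e^{2m+1}L_0=L/e.
\]
So $\tilde u\pm f$ are $L$-Lipschitz. The Hessian of $z\mapsto|z|^p/p$ has norm at most $p|z|^{p-2}$, and therefore
\[
R(\tilde u+f)+R(\tilde u-f)-2R(\tilde u)\le2\tau+\frac{\delta Lp}{L_0^2}\int_X\Big(\frac{|\nabla\tilde u|+1}{L_0}\Big)^{p-2}\le C\tau.
\]
Here we bounded the integrand by $(1+1/L_0)^p(1+|\nabla\tilde u|^p/L_0^p)$ and used $p\le L$. By \eqref{eq:bregman} with $v=\tilde u+f$,
\[
\|b\|_\D^2\le\Delta(\tilde u+f)+\Delta(\tilde u-f)+C/n\le C\tau+C(1+\|r\|_\D)/n.
\]
Comparison with the zero function gives $\|r\|_\D\le\|\xi\|_\D$. The excluded event has probability at most $n^{-3}$, so $\E\|b\|_\D^2\le C\tau$.

Both $u_0$ and $b$ are $3L$-Lipschitz. By \eqref{eq:norms} and \eqref{eq:range}, each of the two bounds transfers to the other norm. On the event where \eqref{eq:norms} fails, the two norms differ by at most $CL$, which contributes $CL^2n^{-3}$. Hence $\E\Err(u)\le C\tau$.
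\end{proof}

\section{No convex gradient penalty avoids the trade-off}\label{sec:general}

For general $\Phi$ there is no analogue of Lemma~\ref{lem:glue}. We use the trained models themselves as coordinates. If a method learns $m$ waves in different directions, its outputs can be recombined into many nearly optimal models. So many are produced that a small amount of fresh noise would raise the gain by more than is possible. Testing near-degeneracy with fresh disorder is an idea from the study of random-field models \cite{AW}.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
If $L^{3m}>1/\delta$, then $\delta L^{-3m}\le\delta^2\le n^{-2/(m+2)}$, and the claim follows from Stone's theorem. So assume $L^{3m}\le1/\delta$. Let $R$ be the regularizer together with the constraint, and let $W_y$ and $G$ be as in Lemma~\ref{lem:convex}.

Choose $h$ so that $1/(2h)$ is an integer and $h^2=\kappa\delta L^{-2m}$, with $\kappa\in[\kappa_0/2,\kappa_0]$ small. As before, $C$ and $c$ do not depend on $\kappa_0$. Let $\Gamma=(A\log2L)^{1/m}$, with $A$ a large constant, and let $r=L\Gamma\delta$. Since $L^{m+1}\le\delta^{-4/9}$, we have $r\le h/100$ for large $n$.

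Let $f_k(x)=\operatorname{dist}(x^{(k)},2h\mathbb Z)$ for $k=1,\dots,m$, and let $u_k^\pm$ be the selected minimizer for the labels $\xi\pm f_k$. It suffices to derive a contradiction, for small constants $\kappa_0$ and $\eta$, from
\begin{equation}\label{eq:accurate}
\E\|u_k^\pm\mp f_k\|_2^2\le\eta h^2L^{-m}\qquad\text{for all $k$ and both signs}.
\end{equation}
Put $\psi_k=\frac12(u_k^+-u_k^-)$, $\psi=(\psi_1,\dots,\psi_m)$ and $F=(f_1,\dots,f_m)$. We write $|\cdot|_\infty$ for the maximum norm on $\R^m$.

\emph{Step 1: the coordinates $\psi$ separate many inputs.} There are $(2h)^{-m}$ disjoint cells $Q=2hj+[0,h]^m$ with $j\in\mathbb Z^m$, and $F$ maps each onto $[0,h]^m$ by a translation. Let $U$ be the set of points farther than $\Gamma\delta$ from every input, so that $\E|U|\le(2L)^{-cA}$. Call $Q$ \emph{good} if
\[
|\psi-F|_\infty\le h/8\ \text{ on }Q\qquad\text{and}\qquad|U\cap Q|\le\tfrac12(h/2L)^m.
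\]
If the first condition fails, the Lipschitz bound gives $\int_Q|\psi-F|^2\ge ch^{m+2}L^{-m}$. By \eqref{eq:accurate} and Markov's inequality, the expected fraction of good cells is at least $\frac12$ when $\eta$ is small and $A$ is large.

Let $Q$ be good and let $I=[h/4,3h/4]^m$. Identify $Q$ with $[0,h]^m$. For $z\in I$, Brouwer's theorem applied to $x\mapsto z+x-\psi(x)$ shows that $z\in\psi(Q)$. By the area formula, $|\psi(U\cap Q)|\le L^m|U\cap Q|\le|I|/2$. So at least half of $I$ consists of points $\psi(x)$ with $x\in Q\setminus U$. Such an $x$ is at distance at least $h/8$ from $\partial Q$, so there is an input $x_i\in Q$ with $|\psi(x_i)-\psi(x)|_\infty\le r$. Among these inputs, select a maximal set whose images under $\psi$ are more than $2r$ apart in $|\cdot|_\infty$. The cubes of radius $3r$ around the selected images cover half of $I$, so at least $c(h/r)^m$ inputs are selected. Over all good cells, the expected number of selected inputs is at least $cr^{-m}$.

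\emph{Step 2: many models are nearly optimal.} For a selected $x_i\in Q$, let
\[
\vartheta_i=\big(r-|\psi-\psi(x_i)|_\infty\big)_+1_Q.
\]
These functions have disjoint supports. They vanish near $\partial Q$, because $\psi(\partial Q)$ is at distance at least $h/8$ from $I$. For any signs $s_i$, let $\vartheta=\sum s_i\vartheta_i$. Almost everywhere, $\nabla\vartheta=\sum_k\alpha_k\nabla\psi_k$ with $\alpha_k=\alpha_k(x)\in[-1,1]$. Define
\[
\bar u=\frac1{2m}\sum_k(u_k^++u_k^-),\qquad v_\pm=\bar u\pm\frac\vartheta m.
\]
Then
\[
\nabla v_\pm=\sum_k\Big(\frac{1\pm\alpha_k}{2m}\nabla u_k^++\frac{1\mp\alpha_k}{2m}\nabla u_k^-\Big)
\]
are convex combinations. So $v_\pm$ are $L$-Lipschitz and $R(v_+)+R(v_-)\le\frac1m\sum_{k,\pm}R(u_k^\pm)$. By \eqref{eq:gain} at $y=\xi\pm f_k$ with $b=\mp f_k$, we have $W_\xi(u_k^\pm)\ge G(\xi)-h^2/2$. Since the data term is a concave quadratic and $|\vartheta|\le h$,
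\[
W_\xi(v_+)+W_\xi(v_-)\ge\frac1m\sum_{k,\pm}W_\xi(u_k^\pm)-h^2\ge2G(\xi)-2h^2.
\]
Thus $W_\xi(v_+)\ge G(\xi)-2h^2$ for every choice of signs.

\emph{Step 3: fresh noise.} Let $\xi'$ be an independent copy of $\xi$, let $0<\epsilon\le1$, and choose $s_i=\sign\xi_i'$. Each selected input contributes $r\,\E|\xi_i'|/(mn)$ to the mean of $\ip{\xi',v_+}$ over $\xi'$, and all other terms have mean zero. So
\[
\E G(\xi+\epsilon\xi')-\E G(\xi)\ge\epsilon\,\E\ip{\xi',v_+}-2h^2\ge c\epsilon\delta(L\Gamma)^{1-m}-2h^2.
\]
On the other hand, $\xi+\epsilon\xi'$ has the law of $a\xi$ with $a=\sqrt{1+\epsilon^2}$. A maximizer $w$ for the labels $a\xi$ is $L$-Lipschitz and has $\ip{w,1}=a\ip{\xi,1}$. By \eqref{eq:gain},
\[
G(a\xi)-G(\xi)\le(a-1)\ip{\xi,w}\le\epsilon^2\big(2\ip{\xi,1}^2+LZ\big),
\]
and the right side has mean at most $C\epsilon^2L\delta$. Take $\epsilon$ to be a small multiple of $L^{-1}(L\Gamma)^{1-m}$. The two bounds give
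\[
h^2\ge c\,\delta L^{1-2m}\Gamma^{2-2m}\ge c\,\delta L^{-2m},
\]
which is a contradiction when $\kappa_0$ is small.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:disc}}\label{app:disc}

For $w\in H$, the averages of $w$ over dyadic cubes of sides $2^{-k}$ and $2^{-k+1}$ differ by at most $C2^{-k}$. Telescoping down to scale $\delta$ gives
\[
Z\le C\sum_{1\le2^k\le1/\delta}2^{-k}\sum_{Q}|\ip{\sigma\xi,1_Q}|+C\delta\|\xi\|_\D,
\]
where $Q$ runs over the dyadic cubes of side $2^{-k}$. Given the inputs, the inner sum has second moment at most $2^{km}/n$ by Cauchy--Schwarz. Since $m\ge3$, we have $n^{-1/2}\sum_k2^{k(m/2-1)}\le C\delta$. So $\E[Z^2\mid x_1,\dots,x_n]\le C\delta^2$. The same argument with $\ip{1,1_Q}-|Q|$, without conditioning, bounds $\E Z'^2$. As a function of $\xi$, $Z$ is $C/\sqrt n$-Lipschitz, so Gaussian concentration \cite{BLM} gives the tail bound.

For \eqref{eq:norms}, partition $X$ into equal cubes whose volume is comparable to a large multiple of $\ell/n$. By Chernoff's bound, with probability at least $1-n^{-3}$ every cube $Q$ contains between $n|Q|/2$ and $2n|Q|$ inputs. For $x,x'$ in the same cube,
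\[
w(x)^2\le2w(x')^2+C\Lip(w)^2\delta^2\ell^{2/m}.
\]
Average one of the two points over the cube and the other over its inputs, and sum over the cubes. \qed

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

Truncate all labels at $\pm\ell$ and denote the resulting gains by $\widetilde G$. Outside an event of probability $o(1/n)$, this changes none of the three datasets involved. The variables $\widetilde G^1_\theta(\omega)$, $\widetilde G^{-1}_\theta(\omega_+)$ and $\widetilde G^1_\theta(\omega_-)$ have the same law. Indeed, $\omega_\pm$ have the law of $\omega$, and the reflection $x^{(2)}\mapsto-x^{(2)}$ changes the sign of $g$ while preserving $g_0$, $\sigma$, $\CC_\theta$ and $P_\theta$.

Truncating a model at $\pm\ell$ increases neither its loss nor any gradient norm. We may therefore maximize over $\{v\in\CC_\theta:|v|\le\ell\}$. Changing one data point then changes $\widetilde G^s_\theta$ by at most $2\ell^2/n$. By McDiarmid's inequality \cite{BLM}, for fixed $\theta$ each of the three variables is within $\ell^3/\sqrt n$ of their common mean, except with probability $2e^{-\ell^2/2}$. Take a union bound over a grid of mesh $n^{-4}$ in the coordinates $(1/p_k,M_k,q_k,\nu_k)$. The grid has at most $n^C$ points.

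It remains to compare parameters $\theta,\theta'$ that differ by at most $n^{-4}$ in each coordinate. Given $v\in\CC_\theta$ with $|v|\le\ell$, let $v'$ be $1-n^{-2}$ times the convolution of $v$ with the uniform density on a cube of side $n^{-3}$. By the inequalities of Young and H\"older, and since $M_k\ge1/n$,
\[
\|\nabla v'\|_{p_k'}\le(1-n^{-2})\,n^{3m|1/p_k-1/p_k'|}M_k\le M_k'.
\]
So $v'\in\CC_{\theta'}$. Since $\Lip(v)\le n$, we also have $\|v'-v\|_\infty\le C\ell n^{-2}$ and
\[
P_{\theta'}(v')\le P_{\theta'}(v)\le P_\theta(v)+C\ell n^{-2}.
\]
Exchanging the roles of $\theta$ and $\theta'$, we obtain $|\widetilde G^s_\theta-\widetilde G^s_{\theta'}|\le1/n$ for every dataset. This extends the bound from the grid to all $\theta$. \qed

\end{document}
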